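\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\DeclareMathOperator{\pdet}{pdet}

\begin{document}
\title{Offset-Free Adaptive State-Feedback Tracking of Strict-Feedback Systems without Excitation, Prior Bounds or Known Control Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies output tracking for single-input strict-feedback systems with smooth, linearly parameterized nonlinearities, constant nonzero control coefficients $g_i$ of unknown sign and size, and bounded disturbances in every equation. The state is measured exactly. No excitation is assumed, and no bound on any unknown quantity is available. For arbitrary $\lambda,\gamma,\varepsilon>0$, a finite-dimensional event-triggered controller is constructed whose tracking error satisfies
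\[
|z_1(t)|\le\big(|z_1(0)|+\varepsilon\big)e^{-\lambda t}+\gamma\,(1+\varepsilon/g_*)\,\delta(t)
\]
from every initial state. Here $\delta(t)$ is the peak size of the disturbances on $[0,t]$, and $g_*=\min\{1,|g_1|,\dots,|g_n|\}$. On each trajectory all signals are bounded and the estimates change finitely many times. The input converges to a certainty equivalence law whose design gains are those that certify the level $\gamma$ for known parameters. The main tool is a regression memory that forgets only when its prediction error exceeds its own residual. Two limitations are proved on a second-order plant. The above estimate excludes a uniform bound on the input, and uniform recovery from past disturbances excludes even boundedness of the input.
\end{abstract}

\section{Introduction}
An adaptive controller is expected to behave like the controller that one would use if the plant were known. Its tracking error should decay at a chosen exponential rate, down to a level proportional to the disturbances, while all signals stay bounded. Such guarantees are usually derived from persistent excitation (PE) or interval excitation (IE) of a regressor $\phi$, that is, from
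\begin{align}
\int_t^{t+T}\phi\phi^T d\tau&\ge\mu I\quad\text{for all }t\ge0,\tag{PE}\\
\int_0^{T}\phi\phi^T d\tau&\ge\mu I,\tag{IE}
\end{align}
with some $T,\mu>0$. Both conditions concern a trajectory that is unknown at the design stage. The resulting bounds also deteriorate as $\mu\to0$. We ask whether the known-parameter guarantee can be obtained with constants in which the excitation does not appear at all.

\subsection{Literature Review}
The classical robust modifications each give up part of this guarantee \cite{ioannou}. Leakage needs no prior bounds, but leaves an offset in the absence of disturbances \cite{polycarpou}. Projection needs a known parameter set \cite{marino}, and a dead zone needs a disturbance bound \cite{peterson}. Without excitation, a wide class of estimators is subject to bursting \cite{tsakalis}.

Concurrent and composite learning store past data and replace PE by IE \cite{chowdhary,pan}. Our starting point is the work of Shen, Wang, Wen and L\"u \cite{shen}. They observe that only the component of the parameter error in the range of the stored excitation matrix has affected the plant. For first-order plants without disturbances, they obtain exponential convergence of this component and of the tracking error with no excitation assumption. Their rate depends on the smallest positive eigenvalue of that matrix, and their overshoot constant depends on the last time at which its rank increases. For strict-feedback plants with disturbances, their result is semi-global and retains an offset. They leave unknown control coefficients for future work. The recent directional forgetting design of \cite{ogri} bounds the disturbance term of the stored regression, under PE on a fixed subspace.

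Several designs avoid excitation in other ways. Exponential regulation of disturbance-free plants is achieved with time-varying gains in \cite{song}, and with regulation-triggered least squares in \cite{kk,balsi}. Deadzone-adapted disturbance suppression \cite{dads,dads2} needs no bound on the parameters or the disturbances, and regulates the output to an assignable neighborhood of zero. Nussbaum gains handle unknown control directions \cite{nussbaum,ye}. Switching and prescribed performance designs enforce a chosen transient with a positive ultimate tolerance \cite{miller,bechlioulis}, also for unknown directions \cite{zhang}. For relative degree one, this tolerance can tend to zero \cite{lee}. We know of no earlier design that combines an offset-free exponential tracking estimate with bounded signals under unmatched disturbances of unknown size.

Our estimator is related to the finitely convergent algorithms of Yakubovich \cite{bondarko} and to least squares with selective updating \cite{dasgupta}, which use a known noise bound. Sokolov \cite{sokolov} estimates the noise level together with the parameters, up to a prescribed tolerance. Our determinant argument borrows from sequential optimal design \cite{wynn}. The control law builds on backstepping with nonlinear damping \cite{kkk}, and the idea of holding the estimates constant between events is taken from \cite{kk,balsi}.

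\subsection{Contributions}
We consider the strict-feedback structure of \cite{shen}, with bounded non-parametric terms and with an unknown constant control coefficient in every equation. There are three contributions.
\begin{itemize}
\item A linear regression equation (LRE) of fixed size is constructed whose dead zone is set by its own residual. For bounded regressors and bounded noise of unknown size, it is updated only finitely many times (Theorem 1).
\item With exact state measurements, the tracking estimate in the abstract is established globally (Theorem 2). Its transient term is independent of all unknown parameters, of the reference and of the excitation. The design gains do not depend on the number of parameters.
\item The signal bounds in Theorem 2 depend on the trajectory, and its disturbance term does not fade with time. A second-order plant shows that neither feature can be removed in general by a deterministic causal controller (Theorem 3).
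\end{itemize}

Section II contains the design and its analysis. Section III proves the limitations, Section IV gives two analytical examples, and Section V concludes.

\textbf{Notations.} The Euclidean norm is $\|\cdot\|$. For a positive semidefinite matrix $W$, the range, null space and pseudoinverse are $\mathcal R[W]$, $\mathcal N[W]$ and $W^\dagger$. The product of its positive eigenvalues is $\pdet W$, with $\pdet 0=1$. Superscripts $-$ and $+$ mark values before and after an update, and $\partial_j=\partial/\partial x_j$.

\section{Event-Triggered Learning Adaptive Control}
Consider the plant
\begin{equation}\label{plant}
\dot x_i=g_ix_{i+1}+f_i(\bar x_i)+\phi_i(\bar x_i)^T\theta_i+d_i(t),\qquad i=1,\dots,n,
\end{equation}
where $\bar x_i=[x_1,\dots,x_i]^T\in\mathbb R^i$, the state is $x=\bar x_n$, and the input is $x_{n+1}=u$. The smooth maps $f_i:\mathbb R^i\to\mathbb R$ and $\phi_i:\mathbb R^i\to\mathbb R^p$, $p\ge1$, are known and have no growth restriction. The constants $\theta_i\in\mathbb R^p$ and $g_i\in\mathbb R$ are unknown.

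\subsection{Problem Formulation and Preliminaries}
Let $x_r$ be the reference and $z_1=x_1-x_r$ the tracking error.

\begin{assumption}
All $g_i$ are nonzero, and all $d_i$ are measurable and bounded. The reference is of class $C^n$ and is bounded together with its first $n$ derivatives. The current values of $x$, $x_r$ and these derivatives are available without error.
\end{assumption}

Define
\[
\delta_i(t)=\operatorname*{ess\,sup}_{[0,t]}|d_i|,\qquad
\delta(t)=\Big(\sum_{i=1}^n\delta_i(t)^2\Big)^{1/2},\qquad
g_*=\min\{1,|g_1|,\dots,|g_n|\}.
\]
None of these is known to the controller. Given $\lambda,\gamma,\varepsilon>0$, the \textit{design goals} are the following.
\begin{itemize}
\item For all $t\ge0$,
\begin{equation}\label{goal}
|z_1(t)|\le\big(|z_1(0)|+\varepsilon\big)e^{-\lambda t}+\gamma\,(1+\varepsilon/g_*)\,\delta(t).
\end{equation}
\item The state, the input and the controller variables are bounded on every trajectory.
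\item Learning stops after finitely many updates, and the design gains return to their known-parameter values.
\end{itemize}
The design uses the constants
\begin{equation}\label{constants}
P=p+1,\qquad
\sigma=\min\Big\{1,\frac{\varepsilon}{5n},\frac{\varepsilon}{4n\gamma}\Big\},\qquad
h=\frac{\sigma}{8P},\qquad
k=\frac{n}{4\lambda\gamma^2}.
\end{equation}
With $\vartheta_i=[\theta_i^T,g_i]^T\in\mathbb R^P$ and $\psi_i=[\phi_i^T,x_{i+1}]^T$, the plant reads $\dot x_i=f_i+\psi_i^T\vartheta_i+d_i$.

We need the following standard identities, which are proved in the Appendix.

\begin{lemma}\label{rankone}
Let $W$ be positive semidefinite, $\varphi\in\mathcal R[W]$, $\ell=\varphi^TW^\dagger\varphi$ and $r\in\mathbb R$. Then
\[
\pdet(W+h\varphi\varphi^T)=(1+h\ell)\pdet W,\qquad
\min_a\big\{a^TWa+h(r-\varphi^Ta)^2\big\}=\frac{hr^2}{1+h\ell}.
\]
\end{lemma}

\subsection{Design and Analysis of the Regression Memory}
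Each equation of (\ref{plant}) has its own memory, and we omit the index $i$ in this subsection. The memory receives samples
\begin{equation}\label{sample}
y=\varphi^T\vartheta+\bar d,\qquad |\bar d|\le\bar\delta,
\end{equation}
where $\bar\delta$ is unknown and the last entry $g$ of $\vartheta$ is nonzero. All memories share one number $\beta\ge0$. It is initially zero and is changed at most once, when the data first prove that a disturbance is present.

\noindent\textbf{Stored quantities:}
The memory consists of $W\in\mathbb R^{P\times P}$, $Z\in\mathbb R^P$ and $S\in\mathbb R$, all initially zero. Admitting a sample means setting
\begin{equation}\label{update}
W^+=\frac{W+h\varphi\varphi^T}{1+h},\qquad
Z^+=\frac{Z+h\varphi y}{1+h},\qquad
S^+=\frac{S+hy^2}{1+h}.
\end{equation}
Thus $J(a)=S-2Z^Ta+a^TWa$ is a weighted sum of the squares $(y-\varphi^Ta)^2$ over the admitted samples, with total weight at most one. Put
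\[
\vartheta^\circ=W^\dagger Z,\qquad \rho=S-Z^TW^\dagger Z\ge0,
\]
and let $g^\circ$ be the last entry of $\vartheta^\circ$. Since $Z\in\mathcal R[W]$,
\begin{equation}\label{cost}
J(a)=\rho+(a-\vartheta^\circ)^TW(a-\vartheta^\circ).
\end{equation}
Among the vectors with last entry $1$, let $\nu$ be the least-norm minimizer of $\nu^TW\nu$. Put $c=(\nu^TW\nu)^{1/2}$.

\noindent\textbf{Disturbance detection:}
Suppose that $\beta=0$ after (\ref{update}). If $\rho>0$, set $\beta=\sqrt\rho$. If $\rho=0$, $g^\circ=0$ and $c>0$, set $\beta=c$. Otherwise leave $\beta=0$.

\noindent\textbf{Parameter estimate:}
Initially, and after each update and detection step, set
\begin{equation}\label{estimate}
\hat\vartheta=\begin{bmatrix}\hat\theta\\ \hat g\end{bmatrix}=
\begin{cases}
\vartheta^\circ,&g^\circ\ne0,\\
\vartheta^\circ+\nu,&g^\circ=0,\ c=0,\\
\vartheta^\circ+\dfrac{\sigma\beta\sqrt h}{3c}\,\nu,&g^\circ=0,\ c>0.
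\end{cases}
\end{equation}
The last two cases serve only to keep $\hat g$ nonzero.

\noindent\textbf{Admission rule:}
A sample may be admitted only if, with the values in force when it is taken,
\begin{equation}\label{admit}
|y-\varphi^T\hat\vartheta|>\sqrt{(1+\sigma)\rho}+\sigma\beta.
\end{equation}

In the next theorem, a subscript $N$ refers to the $N$th admitted sample or to the values just after its admission. We write $X_N$ for the largest absolute value of the last entries of $\varphi_1,\dots,\varphi_N$.

\begin{theorem}\label{memory}
Suppose that every admitted sample satisfies (\ref{sample}) and (\ref{admit}).
\begin{itemize}
\item[\textbf{(i)}] At all times $\hat g\ne0$ and
\begin{equation}\label{certificate}
\rho+(\vartheta-\vartheta^\circ)^TW(\vartheta-\vartheta^\circ)\le\bar\delta^2.
\end{equation}
If this memory sets $\beta$, then $\beta\le\bar\delta/\min\{1,|g|\}$.
\item[\textbf{(ii)}] As long as $\beta=0$, at most $P$ samples have been admitted.
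\item[\textbf{(iii)}] Suppose that infinitely many samples are admitted and that the first $p$ entries of the $\varphi_N$ are bounded. Then, for some constant $C>0$,
\begin{align}
&1/|\hat g_N|\le C,\qquad \|\hat\theta_N\|\le Ce^{hN/2}&&\text{for all }N\ge0,\label{slow}\\
&X_N\ge e^{hN}/C&&\text{for all large }N.\label{fast}
\end{align}
\end{itemize}
In particular, only finitely many samples are admitted if the regressors $\varphi$ are bounded.
\end{theorem}

\begin{proof}
\textbf{(i)} In the third case of (\ref{estimate}), the detection step has ensured $\beta>0$. Hence $\hat g\neq0$ in all cases. Inequality (\ref{certificate}) follows from $J(\vartheta)\le\bar\delta^2$ and (\ref{cost}). By the definition of $c$, it implies
\begin{equation}\label{gerror}
c\,|g-g^\circ|\le\bar\delta.
\end{equation}
So $\sqrt\rho\le\bar\delta$, and $c\le\bar\delta/|g|$ when $g^\circ=0$. This gives the bound on $\beta$.

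\textbf{(ii)} Consider an update after which $\beta$ is still zero. Before it, one of the first two cases of (\ref{estimate}) applied, so $\hat\vartheta-\vartheta^\circ\in\mathcal N[W]$. If $\varphi\in\mathcal R[W]$, then (\ref{admit}) gives $y\ne\varphi^T\vartheta^\circ$. Lemma \ref{rankone} would then give $\rho^+>0$, and $\beta$ would have been set. Hence the update raises the rank of $W$, which can happen at most $P$ times.

\textbf{(iii)} The range of $W$ never shrinks, and $\rho^+\ge\rho/(1+h)$. Therefore, from some index $N_0$ on, the range is a fixed subspace $\mathcal R$, and $\rho$ is either always zero or always positive. All $\varphi_N$ belong to $\mathcal R$.

Consider an update after $N_0$. Put $\ell=\varphi^TW^\dagger\varphi$, $r=y-\varphi^T\vartheta^\circ$ and $q=1+h\ell$. By Lemma \ref{rankone},
\begin{equation}\label{step}
\frac{\pdet W^+}{\pdet W}\ge\frac{q}{(1+h)^P},\qquad
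\rho^+=\frac{\rho+hr^2/q}{1+h}.
\end{equation}
The Cauchy--Schwarz inequality gives $|\varphi^T\nu|\le c\sqrt\ell$. Hence $|\varphi^T(\hat\vartheta-\vartheta^\circ)|\le\sigma\beta\sqrt{h\ell}/3$ in all cases of (\ref{estimate}). Together with (\ref{admit}), this yields
\begin{equation}\label{alternative}
q>10\qquad\text{or}\qquad r^2>(1+\sigma)\rho.
\end{equation}

If $\rho$ is always zero, then $r=0$ by (\ref{step}), so $q>10$. In this case $\ln\pdet W$ increases by at least $\ln10-Ph\ge Ph$.

If $\rho$ is always positive, put $M=4P/\sigma=1/(2h)$ and consider
\begin{equation}\label{potential}
\Psi=\ln\pdet W+M\ln\rho.
\end{equation}
When $q>10$, (\ref{step}) gives $\Psi^+-\Psi\ge\ln10-(P+M)h\ge Ph$, because $Ph\le1/8$. Otherwise the second inequality in (\ref{alternative}) holds. With $a=(1+\sigma)h$, we then have
\[
\Psi^+-\Psi\ge\ln q+M\ln(1+a/q)-(P+M)\ln(1+h).
\]
The derivative of the right side with respect to $q$ is $q^{-1}\big(1-Ma/(q+a)\big)$. It is nonnegative for $q\ge1$, since $Ma\le1$. Taking $q=1$, and using $\ln b\ge1-1/b$ and $a\le1$, we obtain
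\[
\Psi^+-\Psi\ge M\ln\frac{1+a}{1+h}-Ph\ge\frac{M\sigma h}{1+a}-Ph\ge Ph.
\]
Since $\rho\le\bar\delta^2$ and $P\ge2$, in both cases there is $C_1>0$ such that
\begin{equation}\label{volume}
\pdet W_N\ge e^{2hN}/C_1,\qquad N\ge N_0.
\end{equation}

By (\ref{volume}), the sequence $\varphi_N$ is unbounded. Its first $p$ entries are bounded, so a subsequence of $\pm\varphi_N/\|\varphi_N\|$ tends to the last coordinate vector $\mathbf e_P$. Thus $\mathbf e_P\in\mathcal R$. Write $\mathcal R$ as the orthogonal sum of a subspace $\mathcal R_0$ and the span of $\mathbf e_P$. In this decomposition, the $\mathcal R_0$ block of $W_N$ involves only the first $p$ entries of the regressors, and is therefore bounded. Its Schur complement is $c_N^2$, because $\mathcal N[W_N]$ is orthogonal to $\mathbf e_P$. Hence (\ref{volume}) gives
\[
X_N^2\ge\mathbf e_P^TW_N\mathbf e_P\ge c_N^2\ge e^{2hN}/C_2
\]
for some $C_2>0$, which proves (\ref{fast}).

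It now follows from (\ref{gerror}) that $g_N^\circ\to g\ne0$. So $\hat\vartheta_N=\vartheta_N^\circ$ for large $N$, and $1/|\hat g_N|$ is bounded. Finally, $W_N\ge e^{-h(N-N_0)}W_{N_0}$, and $W_{N_0}$ is positive definite on $\mathcal R$. By (\ref{certificate}), the distance from $\vartheta_N^\circ\in\mathcal R$ to the projection of $\vartheta$ on $\mathcal R$ is at most a constant times $e^{hN/2}$. This proves (\ref{slow}).
\end{proof}

\begin{remark}
Compared with the LRE of \cite{shen}, the memory stores the additional scalar $S$, which provides the lower bound $\sqrt\rho$ on the noise level. An admitted sample raises the determinant or the residual, and by (\ref{potential}) the combined gain exceeds the loss due to forgetting. Inequality (\ref{certificate}) bounds the excited component of the least-squares error in the norm defined by $W$, without a lower bound on any eigenvalue.
\end{remark}

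\subsection{Scaled Certainty Equivalence Law}
A change of the estimates makes the backstepping coordinates jump. To absorb these jumps, we use scales $s_1\equiv1$ and $s_2,\dots,s_n\ge1$. Between events they obey
\begin{equation}\label{scale}
\dot s_i=-\lambda(s_i-1).
\end{equation}
For constant estimates with $\hat g_i\ne0$, put $\alpha_0=x_r$ and define recursively
\begin{align}
z_i&=x_i-\alpha_{i-1},\qquad m_i=1+\sum_{j<i}(\partial_j\alpha_{i-1})^2,\nonumber\\
A_i&=-f_i+\partial_t\alpha_{i-1}+\sum_{j<i}(\partial_j\alpha_{i-1})F_j
-\frac{s_i^2}{s_{i-1}^2}\hat g_{i-1}z_{i-1}-\Big(\lambda-\frac{\dot s_i}{s_i}+km_i\Big)z_i,\nonumber\\
\alpha_i&=(A_i-\phi_i^T\hat\theta_i)/\hat g_i,\qquad
F_i=\hat g_ix_{i+1}+f_i+\phi_i^T\hat\theta_i.\label{alpha}
\end{align}
The term containing $z_{i-1}$ is absent for $i=1$. The derivative $\partial_t$ acts through the reference and the scales. The control law is
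\begin{equation}\label{control}
u=\alpha_n(x,t).
\end{equation}
We substitute it for $x_{n+1}$ in $F_n$, and write $F(x,t)=[F_1,\dots,F_n]^T$ and $z(x,t)=[z_1,\dots,z_n]^T$.

By induction, $A_i$ is a smooth function of
\begin{equation}\label{arguments}
\bar x_i,\qquad x_r,\dots,x_r^{(i)},\qquad s_2,\dots,s_i,\qquad \hat\vartheta_1,\dots,\hat\vartheta_{i-1}
\end{equation}
on the set where the scales are positive and the $\hat g_j$ are nonzero. In particular, $z_i$ depends only on estimates and scales of index less than $i$. Define
\[
U(x,t)=\Big(\sum_{i=1}^n z_i(x,t)^2/s_i^2\Big)^{1/2}\ge|z_1|.
\]

\begin{lemma}\label{iss}
For constant estimates, every solution of $\dot\xi=F(\xi,t)+w$ satisfies, almost everywhere,
\[
\frac{d}{dt}U(\xi,t)^2\le-2\lambda U(\xi,t)^2+2\lambda\gamma^2\|w\|^2.
\]
\end{lemma}

\begin{proof}
Put $z_{n+1}=0$ and $\tilde w_i=w_i-\sum_{j<i}(\partial_j\alpha_{i-1})w_j$, so that $|\tilde w_i|\le\sqrt{m_i}\,\|w\|$. From (\ref{alpha}),
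\[
\frac{d}{dt}\frac{z_i^2}{2s_i^2}
=\frac{\hat g_iz_iz_{i+1}}{s_i^2}-\frac{\hat g_{i-1}z_{i-1}z_i}{s_{i-1}^2}
-\lambda\frac{z_i^2}{s_i^2}+\frac{z_i\tilde w_i-km_iz_i^2}{s_i^2}.
\]
The first two terms telescope when summed over $i$. The last term is at most $\|w\|^2/(4k)$, and $n/(4k)=\lambda\gamma^2$.
\end{proof}

If the parameters are known, Lemma \ref{iss} applies to the plant itself with $w=d$. It gives $|z_1(t)|\le e^{-\lambda t}U(x(0),0)+\gamma\delta(t)$, which is the benchmark for (\ref{goal}).

\subsection{Event-Triggered Design and Stability Analysis}
Let $0=t_0<t_1<\cdots$ be the event times, and define the tolerance
\[
\eta(t)=\sigma\big(e^{-2\lambda t}+\beta\big).
\]

\noindent\textbf{Filters:}
On $[t_l,t_{l+1})$ the estimates are constant, and the controller runs
\begin{equation}\label{filters}
\begin{aligned}
\dot\xi&=F(x,t)+v,\quad v=(l+1)^3(x-\xi),&\xi(t_l)&=x(t_l),\\
\dot\omega_i&=(l+1)^3(\psi_i-\omega_i),&\omega_i(t_l)&=0.
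\end{aligned}
\end{equation}
It also evaluates
\[
D=\|F(x,t)-F(\xi,t)\|+\gamma^{-1}\|z(x,t)-z(\xi,t)\|.
\]
No derivative of the state is measured.

\noindent\textbf{Trigger:}
The time $t_{l+1}$ is the first time after $t_l$ at which
\begin{align}
|v_i|&=\sqrt{(1+\sigma)\rho_i}+\eta\quad\text{for some }i,\qquad\text{or}\label{trigA}\\
D&=\eta/(l+1)^2.\label{trigB}
\end{align}
The left sides vanish at $t_l$ and the right sides are positive, so $t_{l+1}>t_l$.

\noindent\textbf{Actions at an event:}
\begin{itemize}
\item[1)] For each $i$ satisfying (\ref{trigA}), in increasing order, memory $i$ admits the sample $\varphi=\omega_i$, $y=v_i+\omega_i^T\hat\vartheta_i$.
\item[2)] If a memory was updated, let $j$ be the smallest such index. For $i=j+1,\dots,n$, in this order, increase a counter $K_i$ by one. Compute $z_i^+$ from the new estimates and the new scales of lower index, and set
\begin{equation}\label{reset}
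s_i^+=\max\Big\{s_i^-,\ \frac{K_i^2\,|z_i^+-z_i^-|}{\gamma\eta}\Big\}.
\end{equation}
\item[3)] Restart the filters (\ref{filters}).
\end{itemize}
At $t_0$ the scales are initialized by step 2), with $j=1$ and the prior values $K_i=0$, $s_i^-=1$, $z_i^-=0$. An event caused only by (\ref{trigB}) does not change the control law.

\begin{theorem}\label{main}
Consider the plant (\ref{plant}) under Assumption 1, with the controller described above and an arbitrary initial state.
\begin{itemize}
\item[\textbf{(i)}] The solution exists on $[0,\infty)$ and has finitely many events. The state, the input and all controller variables are bounded, with bounds that may depend on the trajectory.
\item[\textbf{(ii)}] The estimate (\ref{goal}) holds for all $t\ge0$.
\item[\textbf{(iii)}] Let $u^\circ(x,t)$ be the law (\ref{control}) with the final estimates and all $s_i\equiv1$. Then $u(t)-u^\circ(x(t),t)\to0$ exponentially. If $d=0$, each memory is updated at most $p+1$ times, and $W_i(\vartheta_i-\hat\vartheta_i)=0$ at all times.
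\end{itemize}
\end{theorem}

\begin{proof}
Between events, the closed loop is an ordinary differential equation that is locally Lipschitz in its state. Let $[0,T)$ be the maximal interval on which the solution exists with finitely many events on each compact subinterval. If $T<\infty$, then either events accumulate at $T$ or the solution is unbounded. We first prove (\ref{goal}) on $[0,T)$ and then exclude both possibilities.

\textit{Step 1: The samples are valid.}
The plant satisfies $\dot x_i=F_i+\psi_i^T(\vartheta_i-\hat\vartheta_i)+d_i$. Hence
\[
\dot v_i=(l+1)^3\big(\psi_i^T(\vartheta_i-\hat\vartheta_i)+d_i-v_i\big),\qquad v_i(t_l)=0.
\]
The filter has a positive kernel of mass at most one. Therefore
\[
v_i=\omega_i^T(\vartheta_i-\hat\vartheta_i)+\bar d_i,\qquad |\bar d_i(t)|\le\delta_i(t).
\]
For the same reason, each entry of $\omega_i(t)$ is bounded by the supremum of the absolute value of the corresponding entry of $\psi_i$ on $[0,t)$. The samples thus satisfy (\ref{sample}). They satisfy (\ref{admit}) by (\ref{trigA}), because $\eta>\sigma\beta$. Theorem \ref{memory}(i) shows that the control law is well defined and that
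\begin{equation}\label{levels}
\rho_i(t)\le\delta_i(t)^2,\qquad \beta(t)\le\delta(t)/g_*.
\end{equation}

\textit{Step 2: The tracking estimate.}
Between events, $\dot\xi=F(\xi,t)+w$ with $w=v+F(x,t)-F(\xi,t)$. The triggers and (\ref{levels}) give
\[
\|w\|\le\sqrt{1+\sigma}\,\delta+(\sqrt n+1)\eta\le(1+\sigma)\delta+2n\eta.
\]
Put $\bar\eta(t)=\sigma\big(e^{-\lambda t}+\delta(t)/g_*\big)$. From (\ref{levels}) and Minkowski's inequality,
\begin{equation}\label{etabounds}
\sup_{\tau\le t}e^{-\lambda(t-\tau)}\eta(\tau)\le\bar\eta(t),\qquad
\Big(2\lambda\int_0^te^{-2\lambda(t-\tau)}\eta(\tau)^2d\tau\Big)^{1/2}\le\bar\eta(t).
\end{equation}
Define $Y\ge0$ by
\[
Y(t)^2=e^{-2\lambda t}z_1(0)^2+2\lambda\gamma^2\int_0^te^{-2\lambda(t-\tau)}\|w(\tau)\|^2d\tau.
\]
Then
\begin{equation}\label{Ybound}
Y(t)\le e^{-\lambda t}|z_1(0)|+\gamma(1+\sigma)\delta(t)+2n\gamma\bar\eta(t).
\end{equation}

Suppose that $U(x(t_l),t_l)\le Y(t_l)+\Pi$ after the actions at $t_l$, with $\Pi\ge0$. Since $\xi(t_l)=x(t_l)$, Lemma \ref{iss} and the triangle inequality in $\mathbb R^2$ give
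\[
U(\xi(t),t)\le Y(t)+e^{-\lambda(t-t_l)}\Pi
\]
until the next event. Two further increments must be counted.

First, since all $s_i\ge1$,
\[
U(x,t)\le U(\xi,t)+\gamma D\le U(\xi,t)+\gamma\eta/(l+1)^2.
\]
This increment is incurred once per interval. Second, (\ref{reset}) ensures
\[
|z_i^+|/s_i^+\le|z_i^-|/s_i^-+\gamma\eta/K_i^2,
\]
while the coordinates and scales of index at most $j$ are unchanged. So each reset of $s_i$ adds at most $\gamma\eta/K_i^2$ to $U$. This includes the initialization, which starts from the value $|z_1(0)|=Y(0)$.

Each increment is subsequently discounted at rate $\lambda$. The series $\sum_l(l+1)^{-2}$ and the $n-1$ series $\sum K_i^{-2}$ are each at most $2$. By induction over the events and (\ref{etabounds}), $U(x(t),t)\le Y(t)+2n\gamma\bar\eta(t)$. With (\ref{Ybound}), this gives
\begin{equation}\label{Ubound}
U(x(t),t)\le\big(|z_1(0)|+4n\gamma\sigma\big)e^{-\lambda t}
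+\gamma\Big(1+\sigma+\frac{4n\sigma}{g_*}\Big)\delta(t).
\end{equation}
The choice of $\sigma$ in (\ref{constants}) now yields (\ref{goal}) on $[0,T)$. In particular, $U$ and $x_1$ are bounded.

\textit{Step 3: Finitely many updates.}
Suppose that $\bar x_i$ is bounded on $[0,T)$ and that the memories of index less than $i$ are updated finitely many times. This holds for $i=1$. We show that memory $i$ is also updated finitely many times and that $x_{i+1}$ is bounded.

The scales $s_2,\dots,s_i$ are reset finitely many times. So the arguments (\ref{arguments}) stay in a compact subset of the domain of $A_i$. Hence $A_i$ and $\phi_i$ are bounded, and so are the first $p$ entries of $\omega_i$.

Assume that memory $i$ is updated infinitely often. Below, $C$ denotes constants independent of $N\ge1$. By (\ref{alpha}) and (\ref{slow}),
\[
|\alpha_i|\le Ce^{hN/2}
\]
up to and including its $N$th update. For $i=n$, this is a bound on $x_{n+1}=u$.

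Let $i<n$. By Theorem \ref{memory}(ii), $\beta$ is positive from some event on, so $\eta$ has a positive lower bound on $[0,T)$. Up to the $N$th update we have $K_{i+1}\le N+C$, and each jump of $z_{i+1}=x_{i+1}-\alpha_i$ is at most $Ce^{hN/2}$. The scales do not increase between resets. Hence (\ref{reset}) gives $s_{i+1}\le CN^2e^{hN/2}$. Moreover, $|x_{i+1}|\le|\alpha_i|+s_{i+1}U$.

In both cases, $|x_{i+1}|\le CN^2e^{hN/2}$ up to the $N$th update. By Step 1,
\[
X_N\le CN^2e^{hN/2},
\]
which contradicts (\ref{fast}). Thus memory $i$ is updated finitely many times. Then $\alpha_i$ is bounded, and so is $s_{i+1}$ if $i<n$. Hence $x_{i+1}$ is bounded.

By induction, all memories are updated finitely many times, and $x$ and $u$ are bounded on $[0,T)$.

\textit{Step 4: Finitely many events.}
After the last update, the estimates, $\beta$ and the $\rho_i$ are constant. If $\beta=0$, all $\rho_i$ vanish. If $\beta>0$, then $\eta\ge\sigma\beta$. In either case (\ref{trigA}) gives $\|v\|\le C\eta$, so $\|x-\xi\|\le C\eta/(l+1)^3$ and $\xi$ is bounded.

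On bounded sets, $F$ and $z$ are Lipschitz in the state, uniformly in $t$. Hence $D\le C\eta/(l+1)^3$ with $C$ independent of $l$. So (\ref{trigB}) cannot occur for large $l$, and the number of events is finite. All variables are then bounded, and $T=\infty$. This proves (i) and (ii).

Finally, $s_i-1$ decays exponentially after the last reset, and $\alpha_n$ is smooth in the scales. This gives the first claim of (iii). If $d=0$, then $\beta\equiv0$ by (\ref{levels}), and Theorem \ref{memory}(ii) bounds the number of updates. In that case $\hat\vartheta_i-\vartheta_i^\circ\in\mathcal N[W_i]$, so (\ref{certificate}) gives $W_i(\vartheta_i-\hat\vartheta_i)=0$.
\end{proof}

\begin{remark}
Unknown control coefficients create a loop in the analysis. The regressor of memory $i$ contains $x_{i+1}$, whose size depends on the updates of the same memory. The different exponents in (\ref{slow}) and (\ref{fast}) break this loop. Endless learning requires the regressor to grow like $e^{hN}$, whereas the controller can produce only $N^2e^{hN/2}$.
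\end{remark}

\begin{remark}
An unknown nonlinearity that differs from a network $\phi_i^T\theta_i$ by a globally bounded function is covered by including the difference in $d_i$. The damping gain $k$ does not depend on the size of the network. Approximation on a compact set only, as in \cite{shen}, is not covered. Theorem \ref{main} also does not assert that the final estimates are close to the true parameters, since unexcited directions cannot be identified.
\end{remark}

\begin{remark}
The design uses exact state measurements and exact pseudoinverses. No lower bound on the time between events, uniform over trajectories, is asserted. The resets (\ref{reset}) can cause large transients in $x_2,\dots,x_n$ and $u$. In addition, a disturbance that has ended still counts in $\delta(t)$. The next section concerns the last two features.
\end{remark}

\section{Limitations of Offset-Free Adaptive Tracking}
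Consider the following instance of (\ref{plant}), with known control coefficients:
\begin{equation}\label{example}
\dot x_1=x_2+\theta\phi(x_1)+d,\qquad \dot x_2=u,\qquad x(0)=[-1,0]^T.
\end{equation}
Here $\phi(x_1)=e^{-1/x_1}$ for $x_1>0$, and $\phi(x_1)=0$ otherwise. Note that $0\le\phi\le1$ and $0\le\phi'\le1$.

In this section a controller is any deterministic rule that is causal in the state. It may have unlimited memory and may know the whole reference. We require only that, for each $\theta$ and each bounded measurable $d$, a closed-loop solution exists on $[0,\infty)$ and is unique on every interval $[0,t]$.

Let $\mathcal X$ be the set of $C^2$ references with $x_r(0)=-1$ and $|x_r|,|\dot x_r|,|\ddot x_r|\le2$. We say that $x_r$ \textit{crosses at $T$ after a rest of length $L$} if
\[
x_r\le-\tfrac12\ \text{ on }[T-L,T-\tfrac12],\qquad x_r(t)=t-T\ \text{ for }|t-T|\le\tfrac12.
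\]
The acceleration $1-\cos2\pi t$, applied for one time unit, takes a reference from rest at $-1$ to $-1/2$ with unit speed. Using this piece and its reflections, one finds in $\mathcal X$:
\begin{itemize}
\item for each $T\ge2$, a reference that crosses at $T$ after a rest of length $T$;
\item a reference $x_r^*$ that crosses at times $T_j$ after rests of length $j$, with $T_j-j\to\infty$.
\end{itemize}

\begin{lemma}\label{peak}
For all $B,\bar\delta>0$ there are $\bar\theta>0$ and $a,\mu\in(0,1/2)$ with $\bar\theta\phi(a+\mu)\le\bar\delta$ and the following property. Suppose that $\theta=\bar\theta$, that the reference crosses at $T$, and that $d=0$ and $|z_1|\le\mu$ on $[T,T+a]$. Then $\operatorname{ess\,sup}_{[T,T+a]}|u|>B$.
\end{lemma}

\begin{proof}
Choose $a\in(0,1/2)$ with $\bar\delta/(2a^2)>2B$, and put $\bar\theta=\bar\delta/(2\phi(a))$. Then $\bar\theta\phi'(a)>2B$, so $\bar\theta\phi'>2B$ on $[a-2\Delta,a]$ for some $\Delta\in(0,a/2)$. Choose $\mu\in(0,1/2)$ so small that $\bar\theta\phi(a+\mu)\le\bar\delta$ and $4(1+\bar\theta)\mu<B\Delta^2$.

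On $[T,T+a]$, define
\[
\zeta(t)=x_1(t)-\int_T^t\bar\theta\phi(x_1)\,d\tau,\qquad
\zeta_r(t)=x_r(t)-\int_T^t\bar\theta\phi(x_r)\,d\tau.
\]
Then $\ddot\zeta=u$, $\ddot\zeta_r=-\bar\theta\phi'(t-T)$ and $|\zeta-\zeta_r|\le(1+\bar\theta)\mu$. The second difference of $\zeta_r$ with step $\Delta$, centered at $T+a-\Delta$, exceeds $2B\Delta^2$ in absolute value. That of $\zeta$ therefore exceeds $B\Delta^2$. This is impossible if $|u|\le B$ almost everywhere.
\end{proof}

\begin{theorem}\label{limits}
Consider any controller for (\ref{example}), and let $\bar\delta>0$.
\begin{itemize}
\item[\textbf{(i)}] Suppose that $|z_1(t)|\le\frac12e^{-\lambda t}$ for $d=0$, every $\theta$ and every $x_r\in\mathcal X$. Then, for $\theta=0$, no bound on $|u|$ is valid for all $x_r\in\mathcal X$ and all $|d|\le\bar\delta$.
\item[\textbf{(ii)}] Let $x_r=x_r^*$. Suppose that there is a function $\kappa$, with $\kappa(R,t)\to0$ as $t\to\infty$ for each $R$, such that
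\begin{equation}\label{recovery}
|z_1(t)|\le\kappa(R,t-\tau),\qquad t\ge\tau,
\end{equation}
whenever $|\theta|\le R$, $|d|\le R$ and $d=0$ after time $\tau$. Then, for $\theta=0$, some disturbance with $|d|\le\bar\delta$ makes $u$ unbounded.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(i)} Given $B$, take $\bar\theta,a,\mu$ from Lemma \ref{peak}. Choose $T\ge2$ with $\frac12e^{-\lambda(T-1/2)}\le\mu$, and a reference that crosses at $T$ after a rest of length $T$. For $\theta=\bar\theta$ and $d=0$, the lemma shows that $|u|$ exceeds $B$ on $[T,T+a]$.

On this solution, $x_1\le0$ until $T-1/2$, and $x_1\le a+\mu$ until $T+a$. Hence the function $d(t)=\bar\theta\phi(x_1(t))$ on $[0,T+a]$, extended by zero, satisfies $|d|\le\bar\delta$. By uniqueness, $\theta=0$ with this disturbance produces the same state and input on $[0,T+a]$.

\textbf{(ii)} Let $\theta=0$, and suppose that $d$ has been defined on $[0,\tau_0]$ with $|d|\le\bar\delta$. We extend it so that $|u|$ exceeds a given $B$.

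Take $\bar\theta,a,\mu$ from Lemma \ref{peak}, and put $R=\bar\theta+\bar\delta$. Choose $L>0$ such that $\kappa(R,t)\le\mu$ for $t\ge L$. Then choose $j\ge L+1$ with $\tau_1:=T_j-j\ge\tau_0+L$. First extend $d$ by zero. By (\ref{recovery}), the resulting solution satisfies $x_1\le0$ on $[\tau_1,T_j-1/2]$.

Now take the parameter $\bar\theta$, with the disturbance equal to $d(t)-\bar\theta\phi(x_1(t))$ on $[0,\tau_1]$ and to zero afterwards. This disturbance is bounded by $R$. The corresponding solution $x'$ agrees with $x$ until $T_j-1/2$. By (\ref{recovery}), its tracking error is at most $\mu$ from that time on. Lemma \ref{peak} shows that its input exceeds $B$ in absolute value on $[T_j,T_j+a]$.

Redefine $d(t)=\bar\theta\phi(x_1'(t))\in[0,\bar\delta]$ on $[T_j-1/2,T_j+a]$. The plant with $\theta=0$ then reproduces $x'$ and its input until $T_j+a$. Repeating the construction for $B=1,2,\dots$ gives the required disturbance.
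\end{proof}

\begin{remark}
Part (i) applies to every controller that achieves (\ref{goal}) with $\varepsilon\le1/2$. If $\delta(t)$ in (\ref{goal}) were replaced by an exponentially discounted supremum, then (\ref{recovery}) would hold, and by part (ii) the input could not be kept bounded. Thus an offset-free estimate is compatible with bounded signals, but its fading-memory version is not. Both proofs use the absence of a known bound on $\theta$. They do not exclude recovery at a non-uniform rate.
\end{remark}

\section{Analytical Examples}
\subsection{A Weak Regressor}
Take the scalar signals $\phi(t)=a/(1+t)$ and $y(t)=\phi(t)\theta+\bar\delta$, with $a,\bar\delta>0$. The LRE of \cite{shen} does not forget while its eigenvalue is below a threshold $\sigma_{\min}$. If $a^2\le\sigma_{\min}$, it gives
\[
W(t)=\frac{a^2t}{1+t},\qquad Z(t)-W(t)\theta=a\bar\delta\ln(1+t).
\]
Its disturbance term is unbounded, however small $\bar\delta$ is. A bounded excitation matrix is therefore not enough for robustness. Fed with any samples of the same signals, padded with a zero last regressor entry, the memory of Theorem \ref{memory} stops after finitely many updates.

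\subsection{A First-Order Plant}
Let $n=1$ and $\gamma=1/(2\lambda)$. Then $k=\lambda$, and (\ref{control}) becomes
\[
u=\big(\dot x_r-f_1-\phi_1^T\hat\theta_1-2\lambda z_1\big)/\hat g_1.
\]
With the true parameters, $\dot z_1=-2\lambda z_1+d_1$. A constant disturbance $\bar\delta$ then leaves an error of exactly $\gamma\bar\delta$. By Theorem \ref{main}, the adaptive loop has worst-case asymptotic gain at most $(1+\varepsilon/g_*)\gamma$. In this case the loss relative to the actual known-parameter loop tends to zero with $\varepsilon$, for any number of parameters and either sign of $g_1$.

\section{Conclusion}
For linearly parameterized strict-feedback plants with exactly measured states, offset-free exponential tracking requires no excitation, no prior bounds and no knowledge of the signs of the constant control coefficients. A memory of fixed size suffices, and on each trajectory it is updated finitely many times. Uniform input bounds and uniform recovery from past disturbances cannot in general be added to this guarantee. Measurement noise and time-varying parameters are not treated here.

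\appendix[Proof of Lemma \ref{rankone}]
Both identities involve only $\mathcal R[W]$, on which $W$ is invertible. On this subspace put $\chi=W^{-1/2}\varphi$, so that $\|\chi\|^2=\ell$. The first identity follows from $\det(I+h\chi\chi^T)=1+h\ell$. With $b=W^{1/2}a$, the function in the second identity is $\|b\|^2+h(r-\chi^Tb)^2$. It is minimized at $b=hr\chi/(1+h\ell)$, where its value is $hr^2/(1+h\ell)$. \qed

\begin{thebibliography}{99}
\bibitem{ioannou} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\bibitem{polycarpou} M. M. Polycarpou and P. A. Ioannou, ``A robust adaptive nonlinear control design,'' \emph{Automatica}, vol. 32, 1996.
\bibitem{marino} R. Marino and P. Tomei, ``Robust adaptive state-feedback tracking for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 43, 1998.
\bibitem{peterson} B. B. Peterson and K. S. Narendra, ``Bounded error adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol. 27, 1982.
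\bibitem{tsakalis} K. S. Tsakalis, ``Bursting scenaria in adaptive algorithms: Performance limitations and some remedies,'' \emph{Kybernetika}, vol. 33, pp. 17--40, 1997.
\bibitem{chowdhary} G. Chowdhary and E. Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.
\bibitem{pan} Y. Pan and H. Yu, ``Composite learning from adaptive dynamic surface control,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{shen} J. Shen, W. Wang, C. Wen, and J. L\"u, ``Composite learning adaptive control under non-persistent partial excitation,'' arXiv:2408.01731.
\bibitem{ogri} T. E. Ogri, T. Satharasi, M. Qureshi, K. Volle, and R. Kamalapurkar, ``On sparsity and directional forgetting in adaptive control,'' arXiv:2609.23932.
\bibitem{song} Y. Song, K. Zhao, and M. Krstic, ``Adaptive control with exponential regulation in the absence of persistent excitation,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
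\bibitem{kk} I. Karafyllis and M. Krstic, ``Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{balsi} I. Karafyllis, M. Kontorinaki, and M. Krstic, ``Adaptive control by regulation-triggered batch least squares,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{dads} I. Karafyllis and M. Krstic, ``Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties,'' arXiv:2311.07938.
\bibitem{dads2} I. Karafyllis, M. Krstic, and A. Aslanidis, ``Deadzone-adapted disturbance suppression control for strict-feedback systems,'' \emph{Automatica}, vol. 171, 2025.
\bibitem{nussbaum} R. D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol. 3, 1983.
\bibitem{ye} X. Ye and J. Jiang, ``Adaptive nonlinear design without a priori knowledge of control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 43, 1998.
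\bibitem{miller} D. E. Miller and E. J. Davison, ``An adaptive controller which provides an arbitrarily good transient and steady-state response,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{bechlioulis} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{zhang} J.-X. Zhang and G.-H. Yang, ``Prescribed performance fault-tolerant control of uncertain nonlinear systems with unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{lee} J. G. Lee and S. Trenn, ``Asymptotic tracking via funnel control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{bondarko} V. A. Bondarko and V. A. Yakubovich, ``The method of recursive aim inequalities in adaptive control theory,'' \emph{Int. J. Adapt. Control Signal Process.}, vol. 6, 1992.
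\bibitem{dasgupta} S. Dasgupta and Y.-F. Huang, ``Asymptotically convergent modified recursive least-squares with data-dependent updating and forgetting factor for systems with bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
\bibitem{sokolov} V. F. Sokolov, ``Adaptive suboptimal control of a linear system with bounded disturbances,'' \emph{Syst. Control Lett.}, vol. 6, 1985.
\bibitem{wynn} H. P. Wynn, ``Results in the theory and construction of D-optimum experimental designs,'' \emph{J. Roy. Statist. Soc. B}, vol. 34, 1972.
\bibitem{kkk} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
\end{thebibliography}
\end{document}
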